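# Mean-variance portfolio selection with free attention in a two-regime hidden Markov model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a time-consistent mean-variance investor uses news that costs nothing. There is one stock, there are two hidden regimes with nonnegative Sharpe ratios, and beliefs are formed from a signal whose precision the investor controls. We find an explicit critical horizon $T_*$. For large attention capacity, full attention is the only regular equilibrium (a wealth-independent solution of the extended HJB system) if $T<T_*$, and it is not an equilibrium if $T>T_*$. For unlimited capacity we construct an explicit equilibrium against constant deviations of finite precision. In it, attention stops at a ceiling on beliefs, and news read more than $T_*$ before the horizon adds nothing to the payoff. Full attention also fails beyond an explicit horizon, at large capacity, when the investor learns from prices as well.

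**Key words:** Mean-variance; Dynamic attention; Information avoidance; Extended HJB equation; Hidden Markov model.

## 1 Introduction

The mean-variance (MV, for short) criterion goes back to Markowitz [10]. Its dynamic version is time-inconsistent, and one usually looks for an equilibrium between the investor's successive selves. The equilibrium portfolio was derived in [3] from the law of total variance. The general theory of the extended Hamilton–Jacobi–Bellman (HJB, for short) system is given in [4].

Another line of work lets the investor choose what she observes. In [1], attention to news controls the precision of a signal. A rigorous treatment for expected utility is given in [9], and [11] shows in a Gaussian model that the ex ante value increases with attention capacity. Zhang, Jin, Wei and Yin [16] brought dynamic attention into the equilibrium MV problem with a hidden Markov chain, and studied it numerically. In these papers, attention is held back by a cost or by a capacity constraint.

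Outside expected utility, free information can be unwelcome. This was shown for nonexpected utility in [14], for present bias in [5], and for disappointment aversion in [2]. We know of no corresponding analysis of equilibrium attention under the MV criterion.

In this paper, we remove the information cost from the model of [16] and ask how much attention remains. The answer is not obvious, because later selves scale their positions according to the news. This makes future expected profit random. The present self bears that variance, while her successors do not.

We take one stock and two regimes, with Sharpe ratios $0\le\lambda_0<\lambda_1$ and total switching rate $q$. The critical horizon is
$$
T_*=-\frac1q\log\Big(1-\frac{q}{2(\lambda_0+\lambda_1)^2}\Big),
$$
with $T_*=\infty$ if $q\ge2(\lambda_0+\lambda_1)^2$. At large finite capacity, $T_*$ separates the horizons at which full attention is an equilibrium from those at which it is not (Theorem 5). If $q<8\lambda_0^2$, the information acquired in any regular equilibrium obeys a bound that does not depend on the capacity (Theorem 6). For unlimited capacity we construct an equilibrium explicitly (Theorem 8). It gives the only solution of the formal limit of the extended HJB system in a stated class (Theorem 9). We do not prove that finite-capacity equilibria converge to it when $T>T_*$.

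Section 2 sets up the model. Sections 3 and 4 treat finite and unlimited capacity. An example is worked out in Section 5, and Section 6 concludes. The proofs are in the appendices.

## 2 Model

The interest rate is zero. The stock has constant volatility $\sigma>0$ and Sharpe ratio $\lambda_{\alpha(t)}$, where $0\le\lambda_0<\lambda_1$. The hidden chain $\alpha$ takes values in $\{0,1\}$ and leaves state $i$ at rate $q_i>0$. The news signal has drift $\alpha$ and volatility $\pi^{-1/2}$. The attention $\pi\in[\epsilon,M]$ is free, where $0<\epsilon<M$. Put
$$
\begin{gathered}
q=q_0+q_1,\quad \bar p=q_0/q,\quad \delta=\lambda_1-\lambda_0,\quad \Sigma=\lambda_0+\lambda_1,\\
\lambda(p)=\lambda_0+\delta p,\quad \bar\lambda=\lambda(\bar p),\quad f=\lambda^2,\quad s(p)=p(1-p),\\
\beta(p)=q(\bar p-p),\quad \phi_u(p)=\bar p+e^{-qu}(p-\bar p),\quad \ell(\tau)=(1-e^{-q\tau})/q .
\end{gathered}
$$
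Thus $\phi$ is the flow of beliefs without news, and $2\Sigma^2\ell(\tau)<1$ exactly when $\tau<T_*$.

Let $p$ be the Wonham filter for regime 1 and let $\gamma>0$ be the risk aversion. Write the amount held in the stock as $h/(\gamma\sigma)$. The completely observed system of [16] becomes
$$
dX=\gamma^{-1}h\,\big(\lambda(p)\,dt+dW_1\big),\qquad dp=\beta(p)\,dt+\sqrt\pi\,s(p)\,dW_2,\tag{1}
$$
with independent Brownian motions $W_1,W_2$. For Borel $\pi(t,p)$, the second equation has a weak solution that is unique in law, by localizing [13, Exercise 7.3.3]. It stays in $(0,1)$, since the log-odds have bounded volatility and an inward drift at infinity. The investor maximizes
$$
J=\mathsf E_t[X(T)]-\tfrac\gamma2\,\mathsf{Var}_t[X(T)].
$$

**Definition 1.** Given a closed-loop law, let $J^\eta$ be the payoff from using constants $(h,\tilde\pi)$ on $[t,t+\eta)$ and the law afterwards. The law is an *equilibrium* if $\limsup_{\eta\downarrow0}(J^\eta-J)/\eta\le0$ at every state, for all feasible constants.

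We consider the portfolio $h=\lambda(p)$ together with attention laws that do not depend on wealth. Let $\tau=T-t$ and $A=\int_t^Tf(p_u)\,du$. Given the belief path, $\gamma(X(T)-x)$ is normal with mean $A$ and variance $A$. Hence the mean of $X(T)$ is $x+b/\gamma$ and $J=x+B/\gamma$, where
$$
b(\tau,p)=\mathsf EA,\qquad B(\tau,p)=\tfrac12\mathsf EA-\tfrac12\mathsf{Var}A.\tag{2}
$$
As in [3], the law of total variance gives
$$
\gamma(J^\eta-x)=\eta\big(\lambda h-\tfrac12h^2\big)+\mathsf EB(\tau-\eta,p_{t+\eta})-\tfrac12\mathsf{Var}\,b(\tau-\eta,p_{t+\eta})+o(\eta).\tag{3}
$$

Primes denote derivatives in $p$, and dots denote derivatives in $\tau$. Set
$$
\mathcal D=\partial_\tau-\beta\partial_p,\qquad a=\tfrac12\pi s^2,\qquad w=B''-(b')^2 .
$$
We write $a_\epsilon,a_M$ for the extreme values of $a$. Let $\mathcal W$ consist of the continuous functions $U$ on $(0,T]\times(0,1)$ such that $|U|\le C\tau$ and $\dot U,U''$ are square integrable on compact subsets.

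**Definition 2.** A *regular equilibrium* is a Borel law $\pi(\tau,p)$ together with $b,B\in\mathcal W$, where $b'$ is continuous and $B\in C^{1,2}$, satisfying the extended HJB system
$$
\mathcal Db=ab''+f\ \text{ a.e.},\qquad \mathcal DB=aw+\tfrac12f,\qquad
\pi=\begin{cases}M&\text{if }w>0,\\ \epsilon&\text{if }w<0.\end{cases}\tag{4}
$$

By Lemma 3 below and Itô's formula, the first two equations give $b=\mathsf EA$, $\mathsf{Var}A=2\mathsf E\int a(b')^2dt$ and $B=\mathsf E\int(\frac12f-a(b')^2)dt$. So (2) holds, and (3) yields
$$
\gamma(J^\eta-J)/\eta\to-\tfrac12(h-\lambda)^2+\tfrac12(\tilde\pi-\pi)s^2w .
$$
A regular equilibrium is therefore an equilibrium. The same formula shows that full attention, $\pi\equiv M$, is an equilibrium if and only if its $w$ is nonnegative.

**Remark 1.** The criterion of [16] is written as a cost, and is equivalent to ours after rescaling $\gamma$. System (4) follows [4]. Its variance correction contains a squared first derivative of the mean, whereas the system displayed in [16] has second derivatives there. The portfolio $h=\lambda(p)$ respects the short-sale constraint of [16].

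## 3 Attention with finite capacity

We begin with two auxiliary results. Let $\|\cdot\|$ be the norm of $L^2(0,1)$.

**Lemma 3.** *For Borel $\pi\in[\epsilon,M]$ and bounded Borel $g$, the equation $\mathcal DU=aU''+g$ has exactly one solution in $\mathcal W$, namely $U=\mathsf E\int_t^Tg(T-u,p_u)\,du$. It satisfies*
$$
\|sU'(\tau)\|^2+\int_0^\tau\|s^2U''\|^2\le C\int_0^\tau\|g\|^2,\qquad C=C(q,\epsilon,M,T).\tag{5}
$$
*If $g=f$, then $U$ is convex in $p$ and $2\delta\lambda_0\ell\le U'\le2\delta\lambda_1\ell$.*

**Proposition 4.** *A regular equilibrium exists for all $T$ and all $0<\epsilon<M$.*

The general existence theorem of [17] concerns costs that depend on the initial time, under uniform ellipticity, and does not cover (4). We now state the main results of this section.

**Theorem 5.**

*(a) If $8\lambda_1^2\ell(T)\le1$, then full attention is the unique regular equilibrium for all $\epsilon<M$.*

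*(b) If $T<T_*$, the same holds for all sufficiently large $M$.*

*(c) If $T>T_*$, there is $c>0$, independent of $M$, such that every regular equilibrium satisfies*
$$
\sup_{t,p}\ \mathsf E_{t,p}\int_t^Tp_u(1-p_u)\,du\ge c .
$$
*In particular, full attention is not an equilibrium for large $M$.*

Part (c) says that no capacity removes the investor's uncertainty about the regime. Letting $\lambda_0\uparrow\lambda_1$ in (c) shows that the constant 8 in (a) cannot be lowered.

The information held at date $t$ can be measured by $\mathsf{Var}(p_t)$. This is zero without news, and it tends to $\bar p(1-\bar p)$ if the regime is observed.

**Theorem 6.** *Let $q<8\lambda_0^2$. For every $T$, every $\epsilon<M$, every regular equilibrium and every initial belief,*
$$
\int_0^T\mathsf{Var}(p_t)\,dt\le\frac{64\lambda_0^2+(8\lambda_1^2-q)\,\epsilon T}{32\,q\,(8\lambda_0^2-q)} .
$$

Thus the long-run average information is $O(\epsilon)$, however large the free capacity is.

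System (1) ignores the information in stock returns, but the refusal of news does not depend on this. If returns are filtered too, then $W_1$ is their innovation process and
$$
dp=\beta\,dt+s\,(\delta\,dW_1+\sqrt\pi\,dW_2).
$$
Allow short sales and let $\pi\equiv M$. The equilibrium portfolio of [3], its mean and its payoff are then given by
$$
h=\lambda-\delta sb',\quad \mathcal Db=ab''+\lambda h,\quad \mathcal DB=aw+\tfrac12h^2,\quad a=\tfrac12(\delta^2+M)s^2.\tag{6}
$$

**Proposition 7.** *Suppose that returns are filtered and $2\lambda_1\Sigma\,\ell(T)>1$. For every sufficiently large $M$, there is a state at which switching to $\pi=\epsilon$ is a strictly profitable deviation from (6).*

## 4 Attention with unlimited capacity

### 4.1 The ceiling rule

We return to (1) and let attention range over $[0,\infty]$. Infinite precision on an interval of beliefs moves the belief at once to an endpoint. As in dynamic information design [6, 12], we therefore describe an attention rule by its belief process. This is a Markov process in $[0,1]$, independent of $W_1$, for which $m_t=p_t-\int^t\beta(p_u)du$ is a martingale. A mean-preserving jump at the initial date is allowed. Definition 1 is applied with all constants $\tilde\pi\in[0,\infty)$, and (2) and (3) remain valid.

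Define $\rho(\tau)=\Sigma$ for $\tau\le T_*$, and
$$
\rho(\tau)=\Big[\frac2q-\Big(\frac2q-\frac1{\Sigma^2}\Big)e^{-2q(\tau-T_*)}\Big]^{-1/2}\quad\text{for }\tau>T_* .
$$
Put $R=(\rho-2\lambda_0)/\delta$, which is nonincreasing and equals 1 up to $T_*$. Put also
$$
G(\tau,p)=\max_{0\le\theta\le\tau}I_\theta(\tau,p),\qquad I_\theta(\tau,p)=\int_0^\theta\phi_u(p)\big[\phi_u(p)-R(\tau-u)\big]du .
$$
The *ceiling* $r(\tau)$ is the largest zero of $G(\tau,\cdot)$ in $[0,1]$, with $r(\tau)=0$ if there is none. The *ceiling rule* uses infinite precision when $0<p<r(\tau)$ and no attention otherwise.

To describe its belief process, let $\xi(\tau)=e^{-q\tau}(R(\tau)-\bar p)$. This function decreases for $\tau<T_*$. For $\tau>T_*$ we have $\dot\rho=q\rho-2\rho^3<0$, and therefore
$$
\delta e^{q\tau}\dot\xi=q(\lambda_0+\bar\lambda)-2\rho^3.\tag{7}
$$
So there is $T_m\in[T_*,\infty]$ such that $\xi$ strictly decreases before $T_m$ and strictly increases after it. We show in Appendix D that $r$ is nonincreasing, and that $r=R^+$ for $\tau\le T_m$. The belief moves as follows.

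- **(R1)** If $0<p<r$, it jumps at once to $r$ with probability $p/r$, and otherwise to 0.
- **(R2)** If $p=0<r$, it waits at 0 and jumps to $r$ at rate $q_0/r$.
- **(R3)** If $p=r>0$ and $\tau\le T_m$, it moves along the ceiling and drops to 0 at rate $-e^{q\tau}\dot\xi/r$.
- **(R4)** Otherwise it follows the flow $\phi$.

These rates make $m$ a martingale. There is at most one exceptional state, with $p=R(\tau)=0$ and $\tau\le T_m$. There we use the process started from $(\tau-\eta,\phi_\eta(0))$ and let $\eta\downarrow0$. These laws are consistent, because a law on $\{0,R\}$ is determined by its mean.

### 4.2 The equilibrium

Let $Z$ solve $\dot Z+qZ=\delta\rho$ with $Z(0)=0$. Then $Z=\delta\Sigma\ell$ up to $T_*$, and $Z=\delta/(2\rho)$ afterwards. Define
$$
\begin{gathered}
L=\int_0^\tau(\lambda_0^2+q_0Z)\,du+Z(\tau)p,\qquad b=L+\delta^2G,\\
B=\frac12\int_0^\tau\Big[f(\phi_u(p))+\delta^2\big(1-2\Sigma^2\ell(\tau-u)\big)^+s(\phi_u(p))\Big]du .
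\end{gathered}\tag{8}
$$

**Theorem 8.** *With unlimited capacity, the portfolio $h=\lambda(p)$ and the ceiling rule form an equilibrium, whose mean and payoff are given by (8). The payoff equals that of ignoring all news while $\tau>T_*$ and observing the regime afterwards. Moreover, $r(\tau)=1$ if and only if $\tau\le T_*$, and:*

*(a) if $q\ge2\Sigma^2$, then $r\equiv1$;*

*(b) if $2(\lambda_0+\bar\lambda)^2\le q<2\Sigma^2$, then $r=R$, and $\lambda(r(\tau))\to\sqrt{q/2}-\lambda_0$ as $\tau\to\infty$;*

*(c) if $q<2(\lambda_0+\bar\lambda)^2$, then $r(\tau)=0$ for all large $\tau$.*

Far from the horizon, the investor thus learns everything, stops at a fixed perceived Sharpe ratio, or learns nothing.

The ceiling is also forced by the formal limit of (4). Write $F=\mathcal Db-f$ and $v=\mathcal DB-\frac12f$. System (4) says that $(F,v)=a(b'',w)$, with $a$ maximizing $aw$. For $a\in[0,\infty]$ and convex $b$, we take this to mean the following.

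- **(U1)** $F\ge0$, $v\ge0$, $w\le0$ and $Fw=0$ almost everywhere.
- **(U2)** $b''=w=0$ on $\{v>0\}$.
- **(U3)** $F=v=0$ at $p=0,1$ for almost every $\tau$, with one-sided derivatives in $p$.

**Theorem 9.** *Consider pairs $(b,B)$ on $[0,T]\times[0,1]$ that vanish at $\tau=0$, such that $b$ is Lipschitz, $b(\tau,\cdot)$ is convex and nondecreasing, and $B,B',B'',\dot B,\dot B'$ are continuous. The pair (8) is the only one that satisfies (U1)–(U3).*

## 5 A numerical example

Let $\lambda_0=0.2$, $\lambda_1=0.8$ and $q_0=q_1=0.5$, with time in years. Full attention is the unique regular equilibrium at every capacity if $T\le0.217$. The critical horizon is $T_*=\log2\approx0.693$, and Proposition 7 applies for $T>0.981$. With unlimited capacity we are in case (b) of Theorem 8, and $\rho=(2-4e^{-2\tau})^{-1/2}$ for $\tau>T_*$.

| Remaining time $\tau$ | $\le0.693$ | 1 | 1.5 | 2 | $\infty$ |
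|---|---|---|---|---|---|
| Ceiling $r$ | 1 | 0.713 | 0.575 | 0.534 | 0.512 |
| Sharpe ratio $\lambda(r)$ | 0.800 | 0.628 | 0.545 | 0.520 | 0.507 |

Two years before the horizon, the investor stops reading free news once the good regime has probability 0.534. Her normalized payoff $B$ grows in the long run by $0.125$ per year. By (B.1) below, it would grow by only $0.080$ per year if she always observed the regime.

## 6 Concluding remarks

For two regimes, we have shown that the MV criterion limits attention even when news is free. We found the critical horizon at large capacity and an explicit equilibrium at unlimited capacity. Two questions remain open. The first is whether regular equilibria converge to the ceiling rule as $\epsilon\to0$ and $M\to\infty$ when $T>T_*$. The second is whether the horizon in Proposition 7 is sharp.

## Appendix A. Proofs of Lemma 3 and Proposition 4

Put $k(p)=q_0(1-p)/p+q_1p/(1-p)$. We repeatedly use
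$$
(\mathcal DU)'=(\mathcal D+q)U',\qquad \beta s'=(k-q)s,\qquad 0<ks\le q .
$$
By Itô's formula, $\mathcal V(t)=\mathsf{Var}(p_t)$ satisfies
$$
d\mathcal V/dt=2\mathsf Ea-2q\mathcal V.\tag{A.1}
$$
At $p=0,1$ we have $a=a'=0$ for smooth $\pi$, and $\beta$ points inward. Hence the operators in (A.2) below obey the comparison principle for smooth functions on $[0,T]\times[0,1]$, with no lateral boundary condition. Indeed, the usual argument at a negative minimum of $e^{-K\tau}U$ also works on the edges.

**Proof of Lemma 3.** First let $\pi$ and $g$ be smooth. By differentiability of stochastic flows, $U=\mathsf E\int g$ is a smooth solution on the closed rectangle. For $g=f$,
$$
(\mathcal D+q)U'=(aU'')'+f',\qquad \mathcal NU''=2\delta^2,\quad\text{where }\ \mathcal Ny:=(\mathcal D+2q)y-(ay)''.\tag{A.2}
$$
Comparison gives $U''\ge0$ and the bounds on $U'$.

For general $g$, multiply $(\mathcal D+q)U'=(aU''+g)'$ by $s^2U'$ and integrate in $p$. Since $(\beta s^2)'\ge-3qs^2$,
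$$
\tfrac12\tfrac{d}{d\tau}\|sU'\|^2+\tfrac\epsilon2\|s^2U''\|^2\le\tfrac q2\|sU'\|^2+M\|sU'\|\,\|s^2U''\|+\|g\|\big(\|s^2U''\|+2\|sU'\|\big).
$$
Young's and Gronwall's inequalities give (5).

Approximate Borel $\pi,g$ boundedly and almost everywhere by smooth functions. By (5) and the equation, the solutions are locally bounded in $W^{1,2}_2$. A subsequence converges weakly and locally uniformly to a solution in $\mathcal W$, and the inequalities persist. In one space dimension, the Itô–Krylov formula holds for $W^{1,2}_2$ functions of a nondegenerate diffusion [7, Theorem 2.10.1]. After localization it gives the stated representation for every solution in $\mathcal W$, and hence uniqueness. ∎

**Proof of Proposition 4.** Let $b^\pi$ be the solution in Lemma 3 with $g=f$, and let $\mathcal K$ be the set of all $b^\pi$. Equivalently, $\mathcal K$ consists of the $b\in\mathcal W$ with
$$
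b''\ge0,\qquad a_\epsilon b''\le\mathcal Db-f\le a_Mb''\quad\text{a.e.}
$$
So $\mathcal K$ is convex. Each $b'$ is a bounded weak solution of the divergence-form equation in (A.2). The De Giorgi–Nash theorem [8, Chapter VI] gives local Hölder bounds on $b'$ that are uniform over $\mathcal K$. Together with (5), this makes $\mathcal K$ compact for locally uniform convergence of $(b,b')$.

For $b\in\mathcal K$, consider
$$
\mathcal DB=\max_{\pi\in[\epsilon,M]}a\big(B''-(b')^2\big)+\tfrac12f .
$$
Solve it in the viscosity sense on $1/n<p<1-1/n$, with zero initial and boundary data. The solutions satisfy $|B|\le C\tau$. Solutions of uniformly parabolic Bellman equations with Hölder data have interior Hölder estimates for $\dot B$ and $B''$ [15]. Letting $n\to\infty$ gives a solution in $\mathcal W\cap C^{1,2}$.

The difference of two solutions solves a homogeneous equation of the type in Lemma 3, so the solution is unique. By compactness, $w[b]=B''-(b')^2$ then depends continuously on $b$, locally uniformly.

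Let $\Gamma(b)$ be the set of $\tilde b\in\mathcal K$ for which, almost everywhere, $\mathcal D\tilde b-f$ equals $a_M\tilde b''$ on $\{w[b]>0\}$ and $a_\epsilon\tilde b''$ on $\{w[b]<0\}$. This set is nonempty and convex. The graph of $\Gamma$ is closed, because a strict sign of $w[b]$ on a compact set persists under small changes of $b$. The Kakutani–Fan–Glicksberg theorem gives $b\in\Gamma(b)$, which yields (4). ∎

## Appendix B. Proof of Theorem 5

**Step 1: the informed limit.** Let $\mathsf Ig$ be the affine function of $p$ that agrees with $g$ at 0 and 1. Thus $\mathsf If=f+\delta^2s$ has slope $\delta\Sigma$. Consider a sequence of laws with $\sup_{t,p}\mathsf E\int_t^Ts(p_u)du\to0$. Suppose that, with uniform constants,
$$
\mathcal Db=ab''+f+O(s),\qquad \mathcal DB=aw+\tfrac12f+O(s).
$$
The expectation of an affine function of the belief does not depend on attention. So Lemma 3 gives $b\to b_\infty$ uniformly, where $\mathcal Db_\infty=\mathsf If$ and $b_\infty'=\delta\Sigma\ell$.

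The function $Q=\frac12b^2-B$ solves $\mathcal DQ=aQ''+bf-\frac12f+O(s)$. Since $g-\mathsf Ig=O(s)$ for smooth $g$, the same argument gives $Q\to Q_\infty$, where $Q_\infty$ is affine in $p$ and $\mathcal DQ_\infty=\mathsf I(b_\infty f-\frac12f)$. Now $\mathsf I(b_\infty f)-b_\infty\mathsf If=\delta^2\Sigma^2\ell s$. Hence $B$ converges uniformly to $B_\infty=\frac12b_\infty^2-Q_\infty$, and
$$
\mathcal DB_\infty=\tfrac12f+\tfrac12\delta^2(1-2\Sigma^2\ell)s,\qquad B_\infty''=(b'_\infty)^2.\tag{B.1}
$$
This applies to full attention as $M\to\infty$, because (A.1) gives $M\,\mathsf E\int s^2dt\le\frac14+\frac12qT$.

**Step 2: part (c).** Suppose no such $c$ exists. Then Step 1 applies to a sequence of regular equilibria. By convexity, $b'\to b_\infty'$ locally uniformly, so $w\to0$ in distributions. Passing to the limit in $\mathcal DB\ge a_\epsilon w+\frac12f$ gives $\mathcal DB_\infty\ge\frac12f$. This contradicts (B.1) for $\tau>T_*$. The last assertion of (c) follows from the last sentence of Step 1.

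**Step 3: positivity of $w$ in part (a).** In this step and the next, $\pi\equiv M$, so $b$ and $B$ are smooth on the closed rectangle. Put $F=ab''\ge0$ and $\psi=F'+f'=(\mathcal D+q)b'$. Differentiating the equation for $B$ twice gives
$$
\mathcal Nw=S:=\delta^2-2b'\psi,\qquad w(0,\cdot)=0 .
$$
The operator $\mathcal M=\mathcal D-a\partial_p^2+2k$ satisfies $\mathcal M(ay)=a\mathcal Ny$. So, with $H=\delta^2s-F$,
$$
\mathcal MF=2\delta^2a,\qquad \mathcal MH=\delta^2(q+k)s .
$$
The function $H$ vanishes on the edges and is nonnegative at $\tau=0$. Since $k>0$, the maximum principle gives $H\ge0$, that is, $F\le\delta^2s$.

We claim that $\psi\le f'(1)=2\delta\lambda_1$. On the edges and at $\tau=0$ we have $\psi=f'$. Differentiating the equation for $F$ gives
$$
\mathcal D\psi-(a\psi')'=-2\delta^2\beta-(q+2k)F'-2k'F .
$$
At a maximum with $\psi>f'(1)$, the left side is nonnegative and $F'>2\delta^2(1-p)$. Also $-k'F\le\delta^2q_0(1-p)/p$. The right side is therefore less than
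$$
2\delta^2\Big[-\beta-(q+2k)(1-p)+q_0\frac{1-p}p\Big]=-2\delta^2\Big[q_0\frac{1-p}{p}+q_1\Big]<0 .
$$
This contradiction proves the claim. Since $0\le b'\le2\delta\lambda_1\ell$,
$$
S\ge\delta^2(1-8\lambda_1^2\ell).\tag{B.2}
$$
Let $K=\sup|2q-a''|$, and let $\chi$ solve $\dot\chi+K\chi=\delta^2(1-8\lambda_1^2\ell)$ with $\chi(0)=0$. Under the hypothesis of (a), $\chi\ge c\tau$ on $[0,T]$ for some $c>0$, and $\mathcal N\chi\le S$. Hence $w\ge c\tau$.

**Step 4: positivity of $w$ in part (b).** We have $\mathcal M\sqrt s=(M/8+q/2+3k/2)\sqrt s$. The factor in parentheses is at least $\frac12\sqrt{M(q+k)}$, and $(q+k)s\le2q$. Therefore $(q+k)s\le\sqrt{8q/M}\,\mathcal M\sqrt s$, and comparison gives
$$
0\le H\le\delta^2\big(\sqrt{8q/M}+e^{-M\tau/8}\big)\sqrt s .
$$
In the time variable $M\tau$, the equation for $H$ is locally uniformly parabolic. Its coefficients are smooth uniformly in $M$, and its source is $O(1/M)$. The interior gradient estimate gives $H'\to0$ locally uniformly on $(0,T]\times(0,1)$. Now $\psi=\delta\Sigma-H'$, and $b'\to\delta\Sigma\ell$ by Step 1 and convexity. Hence $S\to\delta^2(1-2\Sigma^2\ell)$ locally uniformly there.

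It remains to handle the edges. Choose $c_0>0$ and $\tau_0\in(0,T)$ with
$$
\delta^2\big(1-8\lambda_1^2\ell(\tau_0)\big)\ge3c_0,\qquad \delta^2\big(1-2\Sigma^2\ell(T)\big)\ge3c_0 .
$$
For $0<\kappa\le1/8$, put $\mu=c_0\tau/T$ and $\underline w=\mu/(M(s+\kappa))$. Direct differentiation gives
$$
\Big(\frac{s^2}{s+\kappa}\Big)''\ge\frac{2\kappa^2(1-4s)}{(s+\kappa)^3}-2\ge\frac{\mathbf 1_{\{s\le\kappa\}}}{8\kappa}-2 .
$$
So, for fixed $\kappa$ and large $M$,
$$
\mathcal N\underline w\le2c_0-\frac{\mu}{16\kappa}\mathbf 1_{\{s\le\kappa\}} .
$$
Fix $\kappa$ so small that $2c_0-c_0\tau_0/(16T\kappa)\le\delta^2(1-8\lambda_1^2\ell(T))$. By (B.2), $\mathcal N\underline w\le S$ whenever $\tau\le\tau_0$ or $s\le\kappa$. On the remaining set, $S\ge2c_0$ for large $M$. Comparison gives $w\ge\underline w\ge c\tau$, with $c>0$ depending on $M$.

**Step 5: uniqueness.** Mark the full-attention solution with hats. In both cases $\hat w\ge c\tau$ and $0\le\hat b''\le C\tau$. Let $(\pi,b,B)$ be any regular equilibrium, and let $\Delta$ denote its difference from the hatted one. For some Borel $\tilde a$ between $a_\epsilon$ and $a_M$,
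$$
\mathcal D\Delta b=a\Delta b''+(a-a_M)\hat b'',\qquad \mathcal D\Delta B=\tilde a\Delta B''-\tilde a(b'+\hat b')\Delta b' .
$$
Where $a\ne a_M$ we have $w\le0$, so $\hat b''\le C\hat w\le C|\Delta w|$. Applying (5) to both equations gives
$$
\|s\Delta b'(\tau)\|^2\le C\int_0^\tau\|s^2\Delta w\|^2\le C'\int_0^\tau\|s\Delta b'\|^2 .
$$
By Gronwall's inequality, $\Delta b'=\Delta w=0$. Thus $w>0$ and $\pi\equiv M$. ∎

## Appendix C. Proofs of Theorem 6 and Proposition 7

**Proof of Theorem 6.** By (4) and Itô's formula, $B(T,p)=\mathsf E\int_0^T(\frac12f-a(b')^2)dt$ under the equilibrium law. Under $\pi\equiv\epsilon$, with the same function $b$, the corresponding expectation is at most $B(T,p)$.

For either law, $\mathsf Ef(p_t)=f(\phi_t(p))+\delta^2\mathcal V(t)$. Also, (A.1) and $\dot\ell+q\ell=1$ give
$$
\int_0^T\ell(T-t)^2\,\mathsf Ea\,dt=\int_0^T\ell(T-t)\,\mathcal V(t)\,dt .
$$
Let $\mathcal V$ and $\mathcal V_\epsilon$ be the variances under the two laws. The bounds on $b'$ in Lemma 3 yield
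$$
\int_0^T\big(8\lambda_0^2\ell(T-t)-1\big)\mathcal V\,dt\le\int_0^T\big(8\lambda_1^2\ell(T-t)-1\big)\mathcal V_\epsilon\,dt .
$$
We have $\mathcal V\le1/4$, and $\mathcal V_\epsilon\le\epsilon/(32q)$ by (A.1). Multiplying by $q$ gives
$$
(8\lambda_0^2-q)\int_0^T\mathcal V\,dt\le\frac{2\lambda_0^2}q+(8\lambda_1^2-q)\frac{\epsilon T}{32q}.\qquad∎
$$

**Proof of Proposition 7.** The equations in (6), solved in turn, are linear and have smooth solutions. Freeze $h$ at its current value and use $\pi=\epsilon$ for a time $\eta$. By the law of total variance, $\gamma J$ changes by $-\frac12(M-\epsilon)s^2w\,\eta+o(\eta)$. So it suffices to rule out $w\ge0$ along a sequence $M\to\infty$.

Comparison in $(\mathcal D+q)b'=(ab'')'-\delta(\lambda sb')'+f'$ bounds $b'$ uniformly in $M$. Hence $\lambda h=f+O(s)$ and $h^2=f+O(s)$. The belief has the law in (1) with $\pi=\delta^2+M$, so Step 1 of Appendix B applies.

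If $w\ge0$, then $\mathcal DB\ge\frac12h^2\ge\frac12f-\delta\lambda sb'$. Passing to the limit in distributions and using (B.1), we obtain $1-2\Sigma^2\ell+2\lambda(p)\Sigma\ell\ge0$. Letting $p\to0$ and $\tau\to T$ gives $2\lambda_1\Sigma\ell(T)\le1$, a contradiction. ∎

## Appendix D. Proof of Theorem 8

**Step 1: the set $\{G=0\}$.** The function $G$ is Lipschitz and nonnegative. It is convex in $p$, as a maximum of convex functions. It is nondecreasing in $\tau$, because $R$ is nonincreasing. A small $p>0$ equals $\phi_u(0)$ for some $u=O(p)$, so
$$
G(\tau,0)\le G(\tau-u,p)+O(p^2)\le G(\tau,p)+O(p^2).
$$
By convexity, $G$ is nondecreasing in $p$. Thus $\{G(\tau,\cdot)=0\}$ is $[0,r(\tau)]$ or empty, $r$ is nonincreasing, and $b'\ge Z$.

Taking $\theta$ small shows that $G(\tau,p)=0$ implies $p\le R(\tau)$. The quantity $e^{-q\tau}(p-\bar p)$ is constant along a flow line $u\mapsto(\tau-u,\phi_u(p))$. If $\tau\le T_m$ and $p\le R(\tau)$, the monotonicity of $\xi$ keeps the line below $R$, so $G(\tau,p)=0$. Hence $r=R^+$ for $\tau\le T_m$.

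Now let $\tau>T_m$ and $p\ge r(\tau)$. Suppose the flow line meets $\{G=0\}$ at a remaining time $\tau_1\in[T_m,\tau)$. Since $\xi$ increases after $T_m$, the line is strictly below $R$ on $(\tau_1,\tau]$. So $I_\theta(\tau,p)<0$ for every $\theta>0$, and $p<R(\tau)$. By continuity, $G(\tau,\cdot)$ vanishes near $p$, which contradicts $p\ge r(\tau)$.

It follows that under (R4) the belief lies in $\{G>0\}$, except possibly at its starting point, until it reaches the ceiling in a state covered by (R3).

**Step 2: the mean and the payoff.** A calculation gives $\mathcal DL-f=\delta^2p(R-p)$. Consequently
$$
b(\tau,p)=\max_{0\le\theta\le\tau}\Big\{L(\tau-\theta,\phi_\theta(p))+\int_0^\theta f(\phi_u(p))\,du\Big\}.\tag{D.1}
$$
Let $N_t=b(T-t,p_t)+\int^tf(p_u)du$. Under (R4), $m$ is constant, and so is $N$, by (D.1) and Step 1. Under (R2) and (R3) we have $b=L$ and $\mathcal DL=f$. Every jump joins two points of $\{G=0\}$, where $b=L$ has slope $Z$. Thus $dN=Z\,dm$, and
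$$
\mathsf EA=b,\qquad \mathsf{Var}A=\mathsf E\int Z^2\,d[m],
$$
where $[m]$ includes the initial jump.

By (8), $\mathcal DB=\frac12f+v$ with $v=\frac12\delta^2(1-2\Sigma^2\ell)^+s$. The function $B$ is quadratic in $p$. Both $B''$ and $Z^2$ vanish at $\tau=0$ and solve $\dot Y+2qY=\delta^2\min\{2\Sigma^2\ell,1\}$, so $B''=Z^2$. Along the belief path $v=0$, because $p\in\{0,1\}$ when $\tau<T_*$. Itô's formula now gives $B=\frac12\mathsf EA-\frac12\mathsf{Var}A$. The exceptional state follows by continuity.

**Step 3: deviations.** Write $\tilde p=p_{t+\eta}$. Since $b'\ge Z$ and $B''=Z^2$,
$$
\begin{aligned}
\mathsf{Var}\,b(\tau-\eta,\tilde p)&\ge Z(\tau-\eta)^2\,\mathsf{Var}\,\tilde p,\\
\mathsf EB(\tau-\eta,\tilde p)&=B(\tau-\eta,\phi_\eta(p))+\tfrac12Z(\tau-\eta)^2\,\mathsf{Var}\,\tilde p .
\end{aligned}
$$
Inserting these in (3) gives
$$
\gamma(J^\eta-J)\le-\eta\big[\tfrac12(h-\lambda)^2+v\big]+o(\eta).
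$$
This is the equilibrium condition.

**Step 4: the remaining assertions.** We have $r=1$ for $\tau\le T_*$, and $r\le R^+<1$ afterwards. For $\tau>T_*$, (8) gives
$$
B(\tau,p)=B\big(T_*,\phi_{\tau-T_*}(p)\big)+\tfrac12\int_0^{\tau-T_*}f(\phi_u(p))\,du .
$$
By (2), this is the payoff from ignoring news until $\tau=T_*$ and observing the regime afterwards.

In case (a), $T_*=\infty$. Otherwise $\rho\downarrow\sqrt{q/2}$. In case (b), (7) gives $T_m=\infty$, and $R>\bar p$, so $r=R$ and $\lambda(r)=\rho-\lambda_0$. In case (c), $\lim R<\bar p$. Then $G(\tau,0)\ge I_{\tau/2}(\tau,0)>0$ for large $\tau$, so $r(\tau)=0$. ∎

## Appendix E. Proof of Theorem 9

**The pair (8) is a solution.** By (D.1), $F\ge0$, with $F=0$ where $G>0$. This holds almost everywhere in the interior. It also holds almost everywhere on each edge, as one sees by integrating the difference quotients in $\tau$. On $\{G=0\}$ we have $w=0$ almost everywhere. If $G(\tau,1)=0$, then $\tau\le T_*$ and $F(\tau,1)=0$. At almost every $\tau$ with $G(\tau,0)=0$, we have $F(\tau,0)=-\delta^2q_0G'(\tau,0)\le0$, so it vanishes. The other conditions follow from $b'\ge Z$, $B''=Z^2$ and the formula for $v$.

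**Uniqueness of $B$.** Let $(b,B)$ be any solution. By (U2), $B$ is locally quadratic in $p$ on the open set $\{v>0\}$, and hence so is $v$. On a component of $\{v(\tau,\cdot)>0\}$, $v$ is therefore a quadratic with simple zeros at both ends. Since $v\ge0$ is $C^1$ in $p$, these ends are 0 and 1. So $v=\nu(\tau)s$ with $\nu\ge0$ continuous. It follows that $B''=Y(\tau)$, where
$$
\dot Y+2qY=\delta^2-2\nu,\qquad Y(0)=0 .
$$

Let $z(\tau)=b(\tau,1)-b(\tau,0)$. From $w\le0$ and $b'\ge0$ we get $Y\le z^2=O(\tau^2)$, so $\nu(0)>0$. On $\{\nu>0\}$, the function $b$ is affine and $Y=z^2$. There (U3) gives
$$
\dot z+qz=\delta\Sigma,\qquad\text{and hence}\qquad 2\nu=\delta^2-2\delta\Sigma z .
$$
On the first component of $\{\nu>0\}$ we have $z=\delta\Sigma\ell$, so this component ends at $\min(T,T_*)$. A later component would start with $z=\delta/(2\Sigma)$. There $\dot z>0$, because $q<2\Sigma^2$, which would make $\nu$ negative. Thus $\nu=\frac12\delta^2(1-2\Sigma^2\ell)^+$, and $B$ is given by (8).

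**Uniqueness of $b$.** Now $w\le0$ gives $b'\ge Z$. So $e=(b-L)/\delta^2$ is convex and nondecreasing in $p$. By (U3), $e_0=e(\cdot,0)$ satisfies $\dot e_0=q_0e'(\cdot,0)\ge0$ almost everywhere.

By (U1), $\mathcal De\ge p(p-R)$ almost everywhere. Equality holds where $e>e_0$, because there $e'>0$ and $w<0$. Integrating along almost every flow line, and then using continuity, we obtain
$$
e(\tau,p)=\max_{0\le\theta\le\tau}\{I_\theta(\tau,p)+e_0(\tau-\theta)\}\ge G(\tau,p).\tag{E.1}
$$
The definition of $G$ and its monotonicity in $p$ also give
$$
G(\tau,p)\ge I_\theta(\tau,p)+G(\tau-\theta,0).\tag{E.2}
$$

Suppose the Lipschitz function $d=e_0-G(\cdot,0)\ge0$ is not identically zero. Taking the first hitting time of a suitable level, we find $\tau$ at which $\dot d>0$, $\dot e_0=q_0e'(\tau,0)$, and $d$ exceeds all its earlier values. Since $G$ is nondecreasing in $\tau$, we get $e'(\tau,0)>0$.

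If $\theta_p$ maximizes (E.1), then $e(\tau,p)-e(\tau,0)\le Cp\,\theta_p$. So $\theta_p$ stays away from zero as $p\downarrow0$, and some $\theta>0$ maximizes (E.1) at $p=0$. Subtracting (E.2) gives $d(\tau)\le d(\tau-\theta)$, a contradiction. Hence $d\equiv0$, and (E.1) and (E.2) give $e=G$. ∎
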